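\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myexa}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}

\begin{document}

\begin{center}
{\sc An Asymptotic Complete Class Theorem with One Prior\\ for Regular Regression Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.4cm}

\begin{quote}
{\small {\sc Abstract.} We study random-design regression under squared error. The regression curves take values in a fixed compact interval, and the response follows a known regular family, such as the normal one with known variance. Suppose that the model is a countable union of pieces of polynomial metric entropy. Then every estimator is matched by the Bayes estimator of one prior on the model, the same for all sample sizes: at every parameter where the given estimator has risk $O(n^{-\gamma})$, $0\le\gamma\le1$, the risk of the Bayes estimator is larger by at most $n^{-(1+\gamma)/2+o(1)}$. The bound is uniform on any subset of a piece where the rate is uniform, and for $0<\gamma<1$ the exponent of this uniform bound is optimal. In particular, one prior is asymptotically minimax, with the exact constant, on any such model that has polynomial entropy and minimax risk $n^{-\gamma+o(1)}$, $\gamma<1$. With no entropy condition, every prior satisfies the same bound at almost every parameter, provided the rate $n^{-\gamma}$ is attainable uniformly on the model.}
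\end{quote}

\vspace{2ex}
\begin{itemize}
\item[] \hspace*{-1cm} {\em AMS Subject Class.} (2020): 62C07, 62C10, 62G08, 62G20.
\item[] \hspace*{-1cm} {\em Key words and phrases:} regression curve, posterior predictive distribution, complete class, exact minimaxity, superefficiency.
\end{itemize}

\section{Introduction.}

Nogales (2022a) identifies the Bayes rule for estimating a regression curve under squared error with the conditional mean of the posterior predictive distribution. Nogales (2022b) proves that this rule is strongly consistent at almost every parameter and that its Bayes risk tends to zero. The optimality is a statement about an average over the prior, while the consistency omits a null set and gives no rate. Two questions remain. Is the Bayes estimator as good as a given competitor at the parameter that actually generated the data? Can the prior be chosen, once for all sample sizes, so that this happens at every parameter?

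We answer both questions for uniformly bounded regression curves and a known response family satisfying conditions (i)--(iii) of Section 2. The distribution of the covariate may be unknown and may be tied to the curve in any way. Write $\rho_n(m,\theta)$ for the risk of an estimator $m$ at $\theta$, and $m^Q$ for the Bayes estimator of a prior $Q$. Our results concern the inequality
\begin{equation}\label{main}
\rho_n(m^Q,\theta)\le\rho_n(m,\theta)+n^{-(1+\gamma)/2+\eps}\quad\text{for all large }n,
\end{equation}
where $0\le\gamma\le1$ and $\eps>0$ is arbitrary. The leading constant is one and both estimators use the same sample size. For $\gamma<1$ and small $\eps$, the remainder is negligible beside $n^{-\gamma}$.

Theorem 1 gives \eqref{main} for every $Q$, every $m$ and $Q$-almost every $\theta$, if the rate $n^{-\gamma}$ is attainable uniformly on the model. Theorem 2, the main result, assumes that the model is a countable union of sets of polynomial entropy. For each $m$ it gives one prior $Q$ such that \eqref{main} holds for every $\theta$ and every $\gamma$ with $\rho_n(m,\theta)=O(n^{-\gamma})$, together with a uniform version. Thus whatever polynomial nonparametric rates, exact constants and adaptivity $m$ achieves in such a model, a Bayes estimator with a fixed prior achieves too. Theorem 3 shows that, for $0<\gamma<1$, the exponent $(1+\gamma)/2$ can be improved neither in Theorem 1 nor in the uniform bound of Theorem 2.

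The complete class theorem of Wald (1950) treats one sample size at a time, so its prior changes with $n$. Fixed priors with optimal rates have been constructed for many particular models; see Zhao (2000) and Ghosal and van der Vaart (2017). The closest general result known to us is due to Ryabko (2016, 2019). For an arbitrary class of processes on a finite alphabet, he matches the cumulative logarithmic loss of any predictor with one discrete prior, up to $O(\log n)$. Theorem 1 is related to the theorem of Le Cam (1953) on superefficiency in parametric models, and to Skouras and Dawid (1998), who treat the efficiency of Bayesian point predictors for cumulative squared error. Cumulative bounds need fewer assumptions than ours, but they do not yield \eqref{main} at individual sample sizes. Indeed, Example 3 shows that Theorem 1 fails without conditions on the response.

The key step is that one further response carries little information about any event in the parameter space, even one of very small prior probability. We prove this by hiding a simulated response among the true ones. The device comes from the study of additional observations and sample amplification; see Le Cam (1974) and Axelrod et al.\ (2022). The null set is removed by a fixed point argument, in the spirit of the neutral measures of Levin (1976). Our lower bound uses the critical window of a code, a mechanism that Feldman et al.\ (2026) use for the estimation of data-dependent probabilities. Three examples follow the theorems, and an appendix collects the standard tools.

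\section{The framework.}

Let $U$ be a compact interval of length $|U|$. Let $(f_u)_{u\in U}$ be strictly positive probability densities with respect to a $\sigma$-finite measure $\nu$ on $\mathbb R$, jointly measurable in $(u,y)$, such that $f_u$ has mean $u$. We assume throughout that:
\begin{itemize}
\item[(i)] $\sup_u\int e^{b|y|}f_u(y)\,d\nu(y)<\infty$ for some $b>0$;
\item[(ii)] $\int(f_{u'}/f_u-1)^2f_u\,d\nu\le C(u'-u)^2$ for some $C$ and all $u,u'\in U$;
\item[(iii)] $\sup_{u,u'}\int(f_{u'}/f_u)^pf_u\,d\nu<\infty$ for every $p\ge1$.
\end{itemize}
These conditions hold for additive normal, Laplace or logistic errors of known scale. They also hold for Bernoulli responses when $U\subset(0,1)$ and for Poisson responses when $U\subset(0,\infty)$. We put $v:=\sup_u\int y^2f_u\,d\nu$.

Let $(\Omega_1,\mathcal A_1)$ and $(\Theta,\mathcal T)$ be measurable spaces. The design is a Markov kernel $\theta\mapsto\mu_\theta$ from $\Theta$ to $\Omega_1$, and the regression curves form a jointly measurable map $(\theta,x)\mapsto r_\theta(x)\in U$. Given $\theta$, the observations $Z_i=(X_i,Y_i)$ are independent with law
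$$R_\theta(dx,dy):=\mu_\theta(dx)\,f_{r_\theta(x)}(y)\,\nu(dy),$$
and $E_\theta$ is the corresponding expectation. We call this a {\em regular regression model}.

An estimator is a sequence $m=(m_n)_{n\ge1}$ of measurable maps $m_n:(\Omega_1\times\mathbb R)^n\times\Omega_1\to U$. Its risk is
$$\rho_n(m,\theta):=E_\theta\big[(m_n(Z_1,\dots,Z_n,X_{n+1})-r_\theta(X_{n+1}))^2\big]\le|U|^2.$$
Projecting on $U$ and averaging over any randomization do not increase the risk, so this class of competitors entails no loss of generality.

Given a prior $Q$, let $\Pi$ be the joint law of $(\theta,Z_1,Z_2,\dots)$, with expectation $E$ and norms $\|\cdot\|_p$. Put $\G_n:=\sigma(Z_1,\dots,Z_n,X_{n+1})$. The Bayes estimator of Nogales (2022a, 2022b) is
$$m_n^Q:=E(r_\theta(X_{n+1})\mid\G_n)=E(Y_{n+1}\mid\G_n),$$
of which we fix a $U$-valued version. Its excess risk over a competitor $m$ is
$$\Delta_n(\theta):=\rho_n(m^Q,\theta)-\rho_n(m,\theta).$$
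Bayes optimality says that $\int\Delta_n\,dQ\le0$.

Finally, we give $\Theta$ the pseudometric $\|R_\theta-R_{\theta'}\|_{TV}$, where $\|\cdot\|_{TV}$ is the total variation norm. Let $\mathcal N(\delta,K)$ be the largest size of a subset of $K$ whose points are more than $\delta$ apart. We say that $K$ has {\em polynomial entropy} if $\log\mathcal N(\delta,K)=O(\delta^{-D})$ as $\delta\to0$, for some $D<\infty$.

\section{Optimality of the Bayes estimator at almost every parameter.}

Everything rests on the following bound. The mean excess risk over a set $A$ is controlled by an empirical average that does not depend on $A$, at the cost of an arbitrarily small power of $Q(A)$.

\begin{mylemma}\label{one}
Let $n\ge2$ and $h:=\lfloor n/2\rfloor$. Let $\hat r$ be a $U$-valued estimate of the curve computed from $Z_1,\dots,Z_h$, and put
$$\ell_i:=\frac{f_{\hat r(X_i)}(Y_i)}{f_{r_\theta(X_i)}(Y_i)},\qquad S:=\frac1{n+1-h}\sum_{i=h+1}^{n+1}(\ell_i-1).$$
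For every prior $Q$, every estimator $m$, every $p\ge2$ and every $A\in\mathcal T$ with $a:=Q(A)>0$,
$$\frac1a\int_A\Delta_n\,dQ\le4v(p+3)\,a^{-2/p}\,\|S\|_p.$$
\end{mylemma}

\begin{proof}
Write $\G=\G_n$, $Y=Y_{n+1}$, $r=r_\theta(X_{n+1})$ and $I_A=I_A(\theta)$. Define
$$\pi:=E(I_A\mid Z_1,\dots,Z_{n+1}),\qquad\bar\pi:=E(I_A\mid\G).$$
Averaging over permutations, we take $\pi$ to be a symmetric $[0,1]$-valued function of the $n+1$ observations. We use the convention $0\cdot\infty=0$.

{\em Step 1: from risk to information.} Let $m^A:=E(I_Ar\mid\G)/\bar\pi=E(\pi Y\mid\G)/\bar\pi$ where $\bar\pi>0$, and $m^A:=m_n^Q$ elsewhere. For every bounded $\G$-measurable $g$,
$$E[I_A(g-r)^2]=E[\bar\pi(g-m^A)^2]+E[I_A(m^A-r)^2].$$
Taking $g=m_n^Q$ and $g=m_n$ gives $\int_A\Delta_n\,dQ\le E[\bar\pi(m_n^Q-m^A)^2]$.

Now $\bar\pi(m^A-m_n^Q)=E((\pi-\bar\pi)Y\mid\G)$, and
$$E\big((\sqrt\pi+\sqrt{\bar\pi})^2Y^2\mid\G\big)\le2E(I_AY^2\mid\G)+2\bar\pi E(Y^2\mid\G)\le4v\bar\pi.$$
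The Cauchy--Schwarz inequality and the bound $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ therefore yield
\begin{equation}\label{info}
\int_A\Delta_n\,dQ\le4v\,E(\sqrt\pi-\sqrt{\bar\pi})^2\le4v\,\mathcal I,
\end{equation}
where $\mathcal I:=E[\bar\pi\log(1/\bar\pi)]-E[\pi\log(1/\pi)]$.

{\em Step 2: a symmetric score.} Put $G:=\pi+I_A\log(1/\pi)\ge0$ and $q:=p/(p-1)\le2$. For $u\ge0$,
$$\Pi(\theta\in A,\ \pi\le u)=E[\pi I_{\{\pi\le u\}}]\le u.$$
So, given $\theta\in A$, the variable $\log(1/\pi)$ is stochastically smaller than $\log(1/a)$ plus a standard exponential variable. Also $E\pi^q\le a$. Hence
\begin{equation}\label{score}
\|G\|_q\le a^{1/q}\big(1+\log(1/a)+\sqrt2\big)\le(p+3)\,a^{1-2/p}.
\end{equation}

{\em Step 3: a simulated response.} Enlarge the probability space with a variable $\tilde Y$ whose conditional density, given $\theta$ and all the observations, is $f_{\hat r(X_{n+1})}$. Let $\tilde\pi$ and $\tilde G$ be the values of $\pi$ and $G$ when $Y$ is replaced by $\tilde Y$. A change of density gives $E\tilde G=E[G\ell_{n+1}]$. For $h<i\le n$, exchanging $Z_i$ and $Z_{n+1}$ preserves $\Pi$, $G$ and $\hat r$. Thus $E[G\ell_i]=E[G\ell_{n+1}]$, and
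$$E\tilde G=EG+E[GS]=a+E[\pi\log(1/\pi)]+E[GS].$$
All terms are finite by \eqref{score} and (iii).

On the other hand, $\tilde Y$ and $\theta$ are conditionally independent given $\G$, so $E(I_A\mid\G,\tilde Y)=\bar\pi$. The function $x\mapsto x+\bar\pi\log(1/x)$ is minimal at $x=\bar\pi$. Therefore
$$E\tilde G=E[\tilde\pi+\bar\pi\log(1/\tilde\pi)]\ge a+E[\bar\pi\log(1/\bar\pi)].$$
Comparing the two displays, $\mathcal I\le E[GS]\le\|G\|_q\|S\|_p$. The result follows from \eqref{info} and \eqref{score}.
\end{proof}

A suitable choice of $\hat r$ turns this into a tail bound for $\Delta_n$ under the prior.

\begin{mylemma}\label{tail}
For each integer $k\ge1$ there is a constant $C_k$, depending only on $k$ and $(f_u)$, with the following property. For every prior $Q$, all estimators $m$ and $\tilde m$, every $n\ge4k$ and every $\tau>0$,
$$\tau\,Q(\Delta_n\ge\tau)^{1/k}\le C_k\Big(n^{-1/2}\,\|\rho_s(\tilde m,\cdot)\|_{L^k(Q)}^{1/2}+n^{-1+1/(2k)}\Big),$$
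where $s:=\lfloor n/(4k)\rfloor$.
\end{mylemma}

\begin{proof}
Take $2k-1$ disjoint blocks of size $s$ among $Z_1,\dots,Z_h$. Apply $\tilde m_s$ to each block and let $\hat r$ be the pointwise median of the resulting curves. Let $d_1,\dots,d_{2k-1}$ be the differences between these curves and $r_\theta$, and put
$$V_i:=\int d_i^2\,d\mu_\theta,\qquad V:=\int(\hat r-r_\theta)^2\,d\mu_\theta.$$
At each point, at least $k$ of the $|d_i|$ are no smaller than $|\hat r-r_\theta|$. So $(\hat r-r_\theta)^2\le\sum_T\prod_{i\in T}|d_i|^{2/k}$, where $T$ runs over the sets of $k$ blocks. H\"older's inequality gives $V\le\sum_T\prod_{i\in T}V_i^{1/k}$. The $V_i$ are independent given $\theta$, and hence
$$E_\theta V^k\le\binom{2k-1}{k}^k\rho_s(\tilde m,\theta)^k.$$

Given $(\theta,Z_1,\dots,Z_h)$, the variable $S$ is an average of at least $n/2$ independent, identically distributed, centered terms. Their variance is at most $CV$ by (ii), and their moment of order $2k$ is bounded by (iii). By Rosenthal's inequality (see the Appendix),
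$$ES^{2k}\le C_k'\big(n^{-k}EV^k+n^{1-2k}\big).$$
It remains to apply Lemma \ref{one} with $p=2k$ and $A=\{\Delta_n\ge\tau\}$, the case $Q(A)=0$ being trivial.
\end{proof}

Suppose that $\|\rho_n(\tilde m,\cdot)\|_{L^k(Q)}=O(n^{-\gamma})$ for every $k$, where $0\le\gamma\le1$. Lemma \ref{tail} then gives
$$Q\big(\Delta_n\ge n^{-(1+\gamma)/2+\eps}\big)=O(n^{1/2-k\eps}).$$
This is summable when $k>2/\eps$. Applying the Borel--Cantelli lemma along a sequence $\eps\downarrow0$ proves our first theorem.

\begin{mytheo}
Consider a regular regression model, an arbitrary prior $Q$ and $\gamma\in[0,1]$. Suppose that some estimator $\tilde m$ satisfies $\|\rho_n(\tilde m,\cdot)\|_{L^k(Q)}=O(n^{-\gamma})$ for every $k\ge1$. This always holds for $\gamma=0$, and it holds whenever the minimax risk is $O(n^{-\gamma})$. Then, for every estimator $m$, for $Q$-almost every $\theta$ and for every $\eps>0$,
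$$\rho_n(m^Q,\theta)\le\rho_n(m,\theta)+n^{-(1+\gamma)/2+\eps}\quad\text{for all large }n.$$
\end{mytheo}

\section{One prior for all parameters and all sample sizes.}

Assume now that $\Theta$ is a countable union of sets of polynomial entropy, and fix an estimator $m$. By Lemma \ref{tail}, no prior gives appreciable mass to the parameters where its own excess risk is large. We shall construct a prior that gives appreciable mass to the parameters where its own excess risk is largest. The largest excess must then be small. To make the remainder depend on the rate of $m$ at the parameter, we give much smaller weights to the sets on which $m$ converges more slowly.

\medskip\noindent{\em Nets and weights.} Taking finite unions, repeating sets and starting with empty ones if necessary, we may write $\Theta=\bigcup_j\Theta_j$, where the $\Theta_j$ increase and
$$\log\mathcal N(\delta,\Theta_j)\le\delta^{-j},\qquad0<\delta\le1/2.$$
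Each of the original sets is contained in some $\Theta_j$. Choose integers $1=n_1<n_2<\cdots$ such that
$$n_{j+1}\ge n_j^{4^j}\quad(j\ge1),\qquad\log n_j\ge4^j+\max_{k\le4^j}C_k\quad(j\ge2).$$
Put $\omega(n):=j$ for $n_j\le n<n_{j+1}$. Then $\omega(t)+1\le t$ for $t\ge2$. Since $4^{j-1}\ge j^2$, we also have
\begin{equation}\label{slow}
j-1\le\omega(t)\le j+1\quad\text{whenever }j=\omega(n)\text{ and }n^{1/j^2}\le t\le n^{4^j}.
\end{equation}

For an integer $t\ge2$ and $g\in\{0,1/\omega(t),2/\omega(t),\dots,1\}$, define
$$K_{t,g}:=\{\theta\in\Theta_{\omega(t)}:\ \rho_s(m,\theta)\le\omega(t)s^{-g}\text{ for all }s\ge1\}.$$
We keep only the indices $(t,g)$ for which this set is not empty. Let $F_{t,g}$ be a maximal subset of $K_{t,g}$ whose points are more than $t^{-3}$ apart. Every point of $K_{t,g}$ is within $t^{-3}$ of $F_{t,g}$, and $\log|F_{t,g}|\le t^{3\omega(t)}$. Define
$$L_{t,g}:=3\cdot2^{(1-g)\omega(t)},\qquad w_{t,g}:=c\,t^{-L_{t,g}},$$
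where $c$ makes the weights add up to one. This is possible because $L_{t,g}\ge3$ and each $t$ has at most $t$ values of $g$.

\medskip\noindent{\em The prior.} To each family $\sigma=(\sigma_{t,g})$ of probabilities on the finite sets $F_{t,g}$ we attach the discrete prior
$$Q_\sigma:=\sum_{t,g}\frac{w_{t,g}}2\big(\sigma_{t,g}+\mathrm{Unif}(F_{t,g})\big).$$
It gives a positive weight $q_\sigma(\theta)$ to every point of $F:=\bigcup F_{t,g}$. This set is dense in $\Theta$, because $K_{t,0}=\Theta_{\omega(t)}$ for large $t$. A null set of the prior predictive distribution is therefore null under every $\theta\in\Theta$. In particular, no risk of $m^{Q_\sigma}$ depends on the version chosen.

Fix $t$, and for $\theta\in F$ let $p_\theta$ be the density of $(Z_1,\dots,Z_t,X_{t+1})$ with respect to a common dominating probability. Then
$$m_t^{Q_\sigma}(z,x)=\frac{\sum_{\theta\in F}q_\sigma(\theta)p_\theta(z,x)r_\theta(x)}{\sum_{\theta\in F}q_\sigma(\theta)p_\theta(z,x)}.$$
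If a sequence of families converges coordinatewise to $\sigma$, their weights converge to $q_\sigma$ in $\ell^1(F)$. The numerator and denominator then converge in $L^1$, and the limiting denominator is almost surely positive under every $\theta$. By bounded convergence in probability, $\sigma\mapsto\rho_t(m^{Q_\sigma},\theta)$ is continuous.

Lemma \ref{fix} of the Appendix now provides a prior $Q=Q_\sigma$ such that each $\sigma_{t,g}$ is concentrated on the maximizers in $F_{t,g}$ of the excess risk $\Delta_t$ of that same prior. Consequently, for all $(t,g)$,
\begin{equation}\label{worst}
Q(\Delta_t\ge\tau_{t,g})\ge w_{t,g}/2,\qquad\text{where }\tau_{t,g}:=\max_{F_{t,g}}\Delta_t.
\end{equation}
This prior is fixed from now on.

\medskip\noindent{\em The auxiliary estimator.} Let $\gamma\in[0,1]$ and $\eps\in(0,1)$. Let $K$ be a nonempty subset of some $\Theta_i$ such that $\sup_K\rho_n(m,\cdot)=O(n^{-\gamma})$. For large $n$, put
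$$j:=\omega(n),\qquad g:=\lfloor j\gamma\rfloor/j,\qquad k:=\big\lceil2^{(1-g+\eps/2)j}\big\rceil,\qquad s:=\lfloor n/(4k)\rfloor.$$
Then $K\subset K_{n,g}$ for large $n$. Moreover $g\to\gamma$, $k\to\infty$, $k\le4^j\le\log n$, $C_k\le\log n$ and $s=n^{1-o(1)}$. We divide the indices $(t,g')$ into four groups.

\begin{itemize}
\item[(a)] $t<n^{1/j^2}$. There are at most $n^2$ such indices, and each net has log-cardinality at most $n^{3/j}$. The union $F'$ of these nets therefore satisfies $\log(1+|F'|)\le n^{o(1)}$.

\item[(b)] $n^{1/j^2}\le t\le n^k$ and $g'\ge g-\eps$. By \eqref{slow}, every point $\theta$ of these nets satisfies
$$\rho_{\lfloor s/2\rfloor}(m,\theta)\le(j+1)\lfloor s/2\rfloor^{-g+\eps}=n^{-\gamma+\eps+o(1)}.$$

\item[(c)] $n^{1/j^2}\le t\le n^k$ and $g'<g-\eps$. By \eqref{slow}, $L_{t,g'}\ge L:=3\cdot2^{(1-g+\eps)(j-1)}$. The total weight of this group is at most
$$c\sum_{t\ge n^{1/j^2}}t^{1-L}\le c\,n^{-(L-3)/j^2}.$$
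Since $L/k\ge\frac38\,2^{\eps j/2}$, this is at most $cn^{-k}$ for large $n$.

\item[(d)] $t>n^k$. The total weight is at most $c\sum_{t>n^k}t^{-2}\le cn^{-k}$.
\end{itemize}

For this $n$, define $\tilde m_s$ as follows. Compute $m_{\lfloor s/2\rfloor}$ from the first $\lfloor s/2\rfloor$ observations. Then use least squares on the remaining observations to select among that curve and the curves $r_\theta$, $\theta\in F'$. Apply Lemma \ref{ls} of the Appendix conditionally on the first part of the sample. It gives $\rho_s(\tilde m,\theta)\le n^{-\gamma+\eps+o(1)}$, uniformly over the nets of groups (a) and (b). The other two groups have total weight at most $2cn^{-k}$, so
$$\|\rho_s(\tilde m,\cdot)\|_{L^k(Q)}\le n^{-\gamma+\eps+o(1)}+|U|^2(2c)^{1/k}n^{-1}\le n^{-\gamma+\eps+o(1)}.$$

\medskip\noindent{\em The excess risk.} Since $L_{n,g}/k\le3\cdot2^{-\eps j/2}\to0$, we have $(2/w_{n,g})^{1/k}=n^{o(1)}$. If $\tau_{n,g}>0$, Lemma \ref{tail} and \eqref{worst} give
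\begin{equation}\label{net}
\tau_{n,g}\le n^{o(1)}\big(n^{-(1+\gamma-\eps)/2}+n^{-1+1/(2k)}\big)\le n^{-(1+\gamma)/2+\eps/2+o(1)}.
\end{equation}
The bound is trivial if $\tau_{n,g}\le0$.

It remains to pass from the net to $K$. We have $\Delta_n(\theta)=E_\theta W$, where
$$W:=(m_n^Q-Y_{n+1})^2-(m_n-Y_{n+1})^2.$$
This statistic is bounded in absolute value by a constant multiple of $1+|Y_{n+1}|$. If $\theta$ and $\theta'$ are within $n^{-3}$ of each other, the Cauchy--Schwarz inequality gives
$$|\Delta_n(\theta)-\Delta_n(\theta')|^2\le(E_\theta W^2+E_{\theta'}W^2)\,\|R_\theta^{n+1}-R_{\theta'}^{n+1}\|_{TV}=O(n^{-2}).$$
Hence $\sup_K\Delta_n\le\tau_{n,g}+O(1/n)$.

Together with \eqref{net}, this proves part (1) of the next theorem. Part (2) follows by taking $K=\{\theta\}$ and an exponent slightly below $\gamma$, or equal to $0$ if $\gamma=0$. Part (3) follows in the same way with $K=\Theta$ and an estimator whose maximal risk is at most $M_n+1/n$.

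\begin{mytheo}
Consider a regular regression model in which $\Theta$ is the union of countably many sets $\Theta_i$ of polynomial entropy. For every estimator $m$ there is a discrete prior $Q$ on $\Theta$, independent of the sample size, with properties (1) and (2).

(1) Let $\gamma\in[0,1]$, and let $K$ be a subset of some $\Theta_i$ with $\sup_K\rho_n(m,\cdot)=O(n^{-\gamma})$. Then, for every $\eps>0$ and all large $n$,
$$\sup_{\theta\in K}\big[\rho_n(m^Q,\theta)-\rho_n(m,\theta)\big]\le n^{-(1+\gamma)/2+\eps}.$$

(2) At every $\theta$ where $\rho_n(m,\theta)=n^{-\gamma+o(1)}$ for some $\gamma=\gamma(\theta)\in[0,1)$,
$$\limsup_n\frac{\rho_n(m^Q,\theta)}{\rho_n(m,\theta)}\le1.$$

(3) Suppose in addition that $\Theta$ itself has polynomial entropy, and that the minimax risk $M_n:=\inf_m\sup_\theta\rho_n(m,\theta)$ equals $n^{-\gamma+o(1)}$ with $0\le\gamma<1$. Then there is a prior $Q$ on $\Theta$ such that, for every $\eps>0$ and all large $n$,
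$$M_n\le\sup_\theta\rho_n(m^Q,\theta)\le M_n\big(1+n^{-(1-\gamma)/2+\eps}\big).$$
\end{mytheo}

The prior comes from a fixed point theorem and is not explicit. We do not know whether the entropy assumption can be dropped.

\section{Sharpness of the exponent.}

Fix $0<\gamma<1$. Let $X=(\xi_1,\xi_2,\dots)$ be a sequence of independent uniform signs. Let $Y\in\{-1,1\}$, with $\nu$ uniform, $f_u(y)=1+uy$ and $U=[-1/2,1/2]$. Conditions (i)--(iii) hold. In this section $\|\cdot\|$ is the $L^2$ norm under the law of $X$, and $c_1,c_2$ are positive constants.

Take rapidly increasing integers $N_l\ge\exp(2^l)$, $l\ge1$, with $e_l:=N_l^{-\gamma/2}\le1/2$, and put
$$D_l:=\tfrac{1+e_l}2\log(1+e_l)+\tfrac{1-e_l}2\log(1-e_l)\le e_l^2,\qquad J_l:=\lceil\exp(N_lD_l)\rceil.$$
Divide the positive integers into consecutive blocks $B_l$ of sizes $J_l$. The model is $\Theta=\{0,1,2,\dots\}$, with
$$r_0=0,\qquad r_j=e_l\,\xi_j\quad(j\in B_l).$$
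These curves are orthogonal. For $j\in B_l$ we have $\|R_j-R_0\|_{TV}=e_l$, while $\log J_l\le1+N_l^{1-\gamma}$. So $\Theta$ has polynomial entropy.

Let $\Lambda_j:=\prod_{i\le n}(1+r_j(X_i)Y_i)$ be the likelihood ratio of $j$ against $0$. The Bayes estimator of the uniform prior on $B_l$ is
$$b_l:=\sum_{j\in B_l}\Lambda_jr_j\Big/\sum_{j\in B_l}\Lambda_j,\qquad\|b_l\|\le e_l.$$

\medskip\noindent{\em The competitor.} Suppose first that $n$ is not of the form $N_l$ or $N_l+1$. Let $m_n$ be the least squares choice among $r_0$ and the curves of the blocks with $N_l\le n$. This class has log-cardinality $O(n^{1-\gamma})$, and every other curve has squared norm at most $n^{-\gamma}$. By Lemma \ref{ls}, the risk is $O(n^{-\gamma})$ uniformly in $\theta$.

For $n\in\{N_l,N_l+1\}$, we first look for an index $j\in B_1\cup\dots\cup B_{l-1}$ such that the sample mean of $\xi_jY$ exceeds $e_{l-1}/2$. If there is one, we return $r_j$ for the first such $j$. Otherwise we return $0$ when $n=N_l$, and $b_l$ when $n=N_l+1$.

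By the law of large numbers, applied to finitely many bounded variables, we can take $N_l$ so large that the preliminary search errs with probability at most $1/N_l$ under every $\theta$. Here a correct search finds $\theta$ if it lies in an earlier block and finds nothing otherwise. The risk at these two sample sizes is then at most $4e_l^2+1/N_l$. Thus $\sup_\theta\rho_n(m,\theta)=O(n^{-\gamma})$ along all $n$.

\medskip\noindent{\em The critical event.} Fix a large $l$ and drop it from the notation. Let $n\in\{N,N+1\}$, $j\in B$ and $1/N\le w\le1$, and put $T_j:=w\Lambda_j/J$. Let $H$ be a nonnegative linear combination of the $\Lambda_i$, $i\ne j$, whose coefficients add up to at most one. We claim that
\begin{equation}\label{crit}
R_j^n(1\le T_j\le2,\ H\le2)\ge\frac{c_1}{e\sqrt N}.
\end{equation}

Under $R_j$, the variables $\xi_iY$, $i\ne j$, are uniform signs, jointly independent of $\xi_jY$. So $H$ is independent of $T_j$ and has mean at most one. It is therefore at most $2$ with probability at least $1/2$.

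Next, $\log\Lambda_j$ is a sum of $n$ independent copies of a two-valued variable with probabilities in $[1/4,3/4]$, mean $D$ and standard deviation asymptotic to $e$. The event $1\le T_j\le2$ places this sum in an interval of length $\log2$. That interval lies at distance $O(\log N)=o(e\sqrt N)$ from the mean. Its normal probability is of order $1/(e\sqrt N)$, while the Berry--Esseen error is $O(1/\sqrt N)$. Since $e\to0$, \eqref{crit} follows.

\medskip\noindent{\em An arbitrary prior.} Let $Q$ be any prior, with posterior probabilities $\pi_{j,n}$. The design is known and the curves are orthogonal, so
\begin{equation}\label{zero}
\rho_n(m^Q,0)=E_0\sum_j\pi_{j,n}^2\|r_j\|^2.
\end{equation}
Each likelihood factor lies in $[1/2,3/2]$, so $\pi_{j,n+1}\le3\pi_{j,n}$. Hence $\rho_{N+1}(m^Q,0)\le9\rho_N(m^Q,0)$.

Take $n=N+1$ and $w=1$, and put $\bar\Lambda:=\sum_{j\in B}T_j$. Minimizing a quadratic for each sample, we get
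\begin{align*}
&\rho_n(m^Q,0)+\frac1J\sum_{j\in B}\big[\rho_n(m^Q,j)-E_j\|b-r_j\|^2\big]\\
&\qquad=E_0\big[\|m_n^Q\|^2+\bar\Lambda\|m_n^Q-b\|^2\big]\ge E_0\Big[\frac{\bar\Lambda}{1+\bar\Lambda}\|b\|^2\Big]\\
&\qquad=e^2\sum_{j\in B}E_0\Big[\frac{T_j^2}{\bar\Lambda(1+\bar\Lambda)}\Big]=\frac{e^2}J\sum_{j\in B}E_j\Big[\frac{T_j}{\bar\Lambda(1+\bar\Lambda)}\Big]\ge\frac{c_1e}{20\sqrt N}.
\end{align*}
The last step is \eqref{crit} with $H=\bar\Lambda-T_j$.

By construction, $\rho_N(m,0)\le1/N$, and $\rho_{N+1}(m,j)\le E_j\|b-r_j\|^2+1/N$ for $j\in B$. Combining these facts,
$$9\Delta_N(0)+\max_{j\in B}\Delta_{N+1}(j)\ge\frac{c_1}{20}N^{-(1+\gamma)/2}-\frac{10}N.$$
This proves part (1) of the theorem below.

\medskip\noindent{\em A particular prior.} Give mass $1/2$ to $0$ and spread mass $w=2^{-l-1}$ uniformly on each $B_l$. Then $w\ge1/(2\log N_l)\ge1/N_l$. For $n=N$ and $j\in B$, the posterior probability has the form $\pi_{j,N}=T_j/(T_j+H)$, with $H$ as in \eqref{crit}. Hence
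$$E_0\pi_{j,N}^2=\frac wJ\,E_j\Big[\frac{T_j}{(T_j+H)^2}\Big]\ge\frac wJ\cdot\frac{c_1}{16e\sqrt N}.$$
Summing over $B$ in \eqref{zero} proves part (2).

\begin{mytheo}
For every $\gamma\in(0,1)$ there are a regular regression model of polynomial entropy, with binary responses and known design, and an estimator $m$ with $\sup_\theta\rho_n(m,\theta)=O(n^{-\gamma})$, such that:

(1) Every prior $Q$ on the model satisfies
$$\limsup_n\ n^{(1+\gamma)/2}\sup_\theta\big[\rho_n(m^Q,\theta)-\rho_n(m,\theta)\big]>0.$$

(2) There is a prior $Q$ with an atom $\theta_0$ such that
$$\rho_n(m^Q,\theta_0)\ge c_2\,n^{-(1+\gamma)/2}/\log n$$
for infinitely many $n$, whereas the constant estimator $r_{\theta_0}$ has risk zero at $\theta_0$.

Thus the exponent $(1+\gamma)/2$ cannot be increased in Theorem 2(1) or in Theorem 1.
\end{mytheo}

\section{Examples.}

\begin{myexa}
Let $\Omega_1=[0,1]^d$ and $U=[-1,1]$, with normal errors of known variance. Let $\Theta$ consist of all pairs formed by a design density and a $U$-valued curve, each H\"older continuous of some unspecified order. By (ii),
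$$\|R_\theta-R_{\theta'}\|_{TV}\le\|\mu_\theta-\mu_{\theta'}\|_{TV}+\sqrt C\,\sup_x|r_\theta(x)-r_{\theta'}(x)|.$$
H\"older balls have polynomial entropy in the supremum norm (van der Vaart and Wellner (1996), Theorem 2.7.1), so Theorem 2 applies. Take any procedure, for instance local polynomials with a cross-validated bandwidth. One prior matches its risk, with leading constant one, at every pair where that risk is $n^{-\gamma+o(1)}$ for some $\gamma<1$.

Now restrict the model to the uniform design and a H\"older ball of order $\beta$. The minimax risk is of order $n^{-2\beta/(2\beta+d)}$; see Stone (1982) and Gy\"orfi et al.\ (2002). By Theorem 2(3), a fixed prior on this ball has maximal risk at most $M_n(1+n^{-d/(4\beta+2d)+\eps})$ for large $n$. The minimax constant need not be known.
\end{myexa}

\begin{myexa}
Let $X$ be uniform on $[0,1]$, and let $Y$ be a Bernoulli response whose curve is nondecreasing with values in $[1/4,3/4]$. These curves have $L^2$ entropy $O(1/\delta)$ (van der Vaart and Wellner (1996), Theorem 2.7.5). Lemma \ref{ls}, applied to a net of radius $n^{-1/3}$, gives the uniform rate $n^{-2/3}$.

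So Theorem 1 applies with $\gamma=2/3$ to every prior on these curves, for example a rescaled Dirichlet process distribution function. At almost every curve, the risk of the Bayes estimator eventually exceeds that of isotonic least squares, or of any other fixed competitor, by at most $n^{-5/6+\eps}$.
\end{myexa}

\begin{myexa}
Boundedness of the response is not enough for Theorem 1. Take positive integers $d_l\ge2d_{l-1}$ and primes $q_l\ge2^l(d_l+1)^2$. Let $X$ have independent coordinates $X^{(l)}$, uniform on the fields $\{0,\dots,q_l-1\}$.

Under $\theta=0$, let $Y$ be uniform on $[0,1)$ and independent of $X$. Under $\theta=(l,P)$, where $P$ is a polynomial of degree less than $d_l$ over the $l$-th field, let $q_lY$ be uniform on $[P(X^{(l)}),P(X^{(l)})+1)$. Give mass $1/2$ to $0$ and spread mass $2^{-l-1}$ uniformly on level $l$.

Let $n=d_l$ and $\theta=0$. With probability at least $1-2^{1-l}-l2^{-d_l/2}$, no polynomial of a lower level fits the sample, and the $n+1$ values of $X^{(l')}$ are distinct for every $l'\ge l$. On this event, every level $l'\ge l$ has average likelihood one, so level $l$ has posterior mass at least $2^{-l-1}$.

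The parameter $0$ and the levels above $l$ all predict $1/2$. Level $l$ predicts $(P(X_{n+1}^{(l)})+1/2)/q_l$, where $P$ is the interpolating polynomial. Given distinct covariates, $P(X_{n+1}^{(l)})$ is uniform on the field. It follows that
$$\liminf_l\,4^{l+1}\rho_{d_l}(m^Q,0)\ge1/12.$$
The constant estimator $1/2$ has risk zero at this atom. Since $d_l$ may grow arbitrarily fast, no polynomial remainder is possible.
\end{myexa}

\section{Appendix.}

We collect three standard tools. The first is the inequality of Rosenthal (1970). If $\zeta_1,\dots,\zeta_N$ are independent, identically distributed and centered, then for each integer $k\ge1$,
$$E\Big(\sum_{i=1}^N\zeta_i\Big)^{2k}\le A_k\big((NE\zeta_1^2)^k+NE\zeta_1^{2k}\big),$$
where $A_k$ depends only on $k$. The other two are stated with their proofs.

\begin{mylemma}\label{ls}
In a regular regression model, let $\mathcal F$ be a finite set of measurable $U$-valued curves. Let $\hat\phi\in\mathcal F$ minimize $\sum_{i\le s}(Y_i-\phi(X_i))^2$, with ties broken in a fixed order. There is a constant $C'$, depending only on $(f_u)$, such that for all $\theta$,
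$$E_\theta\int(\hat\phi-r_\theta)^2d\mu_\theta\le4\min_{\phi\in\mathcal F}\int(\phi-r_\theta)^2d\mu_\theta+C'\,\frac{\log|\mathcal F|}s.$$
\end{mylemma}

\begin{proof}
Put $\zeta:=Y-r_\theta(X)$, $d:=\phi(X)-r_\theta(X)$, $V_\phi:=E_\theta d^2$ and
$$W_\phi:=(Y-\phi(X))^2-\zeta^2=d^2-2d\zeta.$$
By (i), there are $t_0,c_0>0$ such that $E_\theta(e^{t\zeta}\mid X)\le e^{c_0t^2}$ for $|t|\le t_0$. Since $|d|\le|U|$, a small enough $\lambda>0$ gives
$$E_\theta(e^{-\lambda W_\phi}\mid X)\le e^{-\lambda d^2/2}\le1-\lambda d^2/4.$$
Let $\bar W_\phi$ be the sample mean of $W_\phi$. Then $E_\theta\exp\{\lambda s(V_\phi/4-\bar W_\phi)\}\le1$ for each $\phi$. Summing over $\mathcal F$ and using Jensen's inequality,
$$E_\theta V_{\hat\phi}\le4E_\theta\bar W_{\hat\phi}+\frac{4\log|\mathcal F|}{\lambda s}.$$
Finally, $E_\theta\bar W_{\hat\phi}\le\min_\phi E_\theta\bar W_\phi=\min_\phi V_\phi$.
\end{proof}

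\begin{mylemma}\label{fix}
Let $(F_\iota)$ be a countable family of nonempty finite sets. Let $\Sigma$ be the product of their probability simplices, with the product topology. Suppose that $\varphi_\iota(\cdot,\theta):\Sigma\to\mathbb R$ is continuous for every $\iota$ and every $\theta\in F_\iota$. Then there is $\sigma\in\Sigma$ such that each $\sigma_\iota$ is concentrated on the maximizers of $\varphi_\iota(\sigma,\cdot)$.
\end{mylemma}

\begin{proof}
This is the argument of Nash (1951). Let $d_\iota(\theta)$ be the positive part of $\varphi_\iota(\sigma,\theta)-\int\varphi_\iota(\sigma,\cdot)\,d\sigma_\iota$, and put $|d_\iota|:=\sum_\theta d_\iota(\theta)$. The map
$$\sigma\mapsto\Big(\frac{\sigma_\iota+d_\iota}{1+|d_\iota|}\Big)_\iota$$
is continuous from the compact convex set $\Sigma$ into itself. By the Schauder--Tychonoff theorem it has a fixed point, at which $d_\iota=|d_\iota|\sigma_\iota$ for every $\iota$.

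Some point of the support of $\sigma_\iota$ has a value of $\varphi_\iota$ no larger than the mean, and $d_\iota$ vanishes there. Hence $|d_\iota|=0$. So no value exceeds the mean, and every point of the support is a maximizer.
\end{proof}

\section{References.}

\begin{itemize}
\item Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G. (2022), On the Statistical Complexity of Sample Amplification, arXiv:2201.04315.

\item Feldman, V., Kale, S., Majid, M., Talwar, K. (2026), Data-Dependent Probability Estimation via Sample Amplification, arXiv:2611.28399.

\item Ghosal, S., van der Vaart, A. (2017), Fundamentals of Nonparametric Bayesian Inference, Cambridge University Press, Cambridge.

\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., Walk, H. (2002), A Distribution-Free Theory of Nonparametric Regression, Springer, New York.

\item Le Cam, L. (1953), On Some Asymptotic Properties of Maximum Likelihood Estimates and Related Bayes' Estimates, University of California Publications in Statistics 1, 277--330.

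\item Le Cam, L. (1974), On the Information Contained in Additional Observations, Annals of Statistics 2, 630--649.

\item Levin, L.A. (1976), Uniform Tests of Randomness, Soviet Mathematics Doklady 17, 337--340.

\item Nash, J. (1951), Non-Cooperative Games, Annals of Mathematics 54, 286--295.

\item Nogales, A.G. (2022a), Optimal Bayesian Estimation of a Regression Curve, a Conditional Density, and a Conditional Distribution, Mathematics 10(8), 1213.

\item Nogales, A.G. (2022b), Consistency of the Bayes Estimator of a Regression Curve, arXiv preprint, July 2022.

\item Rosenthal, H.P. (1970), On the Subspaces of $L^p$ ($p>2$) Spanned by Sequences of Independent Random Variables, Israel Journal of Mathematics 8, 273--303.

\item Ryabko, D. (2016), Universality of Bayesian Mixture Predictors, arXiv:1610.08249.

\item Ryabko, D. (2019), On Asymptotic and Finite-Time Optimality of Bayesian Predictors, Journal of Machine Learning Research 20, 1--24.

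\item Skouras, K., Dawid, A.P. (1998), On Efficient Point Prediction Systems, Journal of the Royal Statistical Society B 60, 765--780.

\item Stone, C.J. (1982), Optimal Global Rates of Convergence for Nonparametric Regression, Annals of Statistics 10, 1040--1053.

\item van der Vaart, A.W., Wellner, J.A. (1996), Weak Convergence and Empirical Processes, Springer, New York.

\item Wald, A. (1950), Statistical Decision Functions, Wiley, New York.

\item Zhao, L.H. (2000), Bayesian Aspects of Some Nonparametric Problems, Annals of Statistics 28, 532--552.
\end{itemize}

\end{document}
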